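# Tight Round Complexity of Model Averaging Without Data Distribution Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server repeatedly receives the summed update of $M$ clients drawn at random from $K$. Huo et al. proposed treating this sum as a gradient, so that any optimizer can run on the server. For exact local gradients and arbitrary client data, they stated that $O(\kappa K/M)$ rounds find an $\epsilon$-stationary point. Here $\kappa=L\Delta/\epsilon^2$, with $L$ the smoothness constant and $\Delta$ the initial gap. We determine what this approach can achieve. For every fixed $M\ge2$, the best server optimizer needs
$$K^{\pm o(1)}\left(K^{2M}+K^{M}\kappa\right)$$
rounds when clients take one local step. The first term remains necessary with any number of local steps, even for one-dimensional least squares. The lower bound comes from client populations that have different means but almost the same cohort sums. A new server algorithm gives the matching upper bound.

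## 1 Introduction

Federated learning trains a shared model on data that stay on many devices [2]. In each round, a small random cohort trains locally and the server combines the results. Huo et al. [1] rewrote this averaging step as a step along a biased gradient $g_t$, and obtained FedMom by passing $g_t$ to Nesterov's method. Adaptive server optimizers have the same form [3]. Such methods need neither client identities nor individual updates, so they suit secure aggregation [4].

The guarantees in [1] are unusual because they depend on the number of clients $K$ but not on how much the clients differ. With exact local gradients, the constant-stepsize bound for FedAvg reads
$$\min_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le \frac{8K}{M}\cdot\frac{L\Delta}{T}.\tag{1}$$
The proof of the one-round lemma in [1] replaces an inner product of averages by an average of inner products. At the first local step, these differ by the variance of the client gradients. It is also known that FedAvg itself is sensitive to heterogeneity [5].

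This leaves a question about the whole approach. A server that uses $g_t$ more cleverly can exploit the finiteness of the population. What is the best guarantee it can offer in terms of $K$ and $M$ alone? We answer this for fixed $M\ge2$ and large $K$, the regime $M\ll K$ of [1]. Our contributions are the following.

- Every server optimizer needs $K^{2M-o(1)}$ rounds to improve reliably on its starting point, whatever the local stepsizes and iteration counts (Theorem 3.3).
- With one local step, every server optimizer also needs $K^{M-o(1)}\kappa$ rounds on non-convex problems (Theorem 3.5).
- A new server algorithm needs only $O((K^{2M}+K^M\kappa)\log^2K)$ rounds, so both exponents are exact (Theorem 4.4).

## 2 Related Works

**Finite-Sum Optimization.** When the algorithm chooses which component to query, $O(K+\sqrt K\kappa)$ gradients suffice [11]. The closest work to ours hides the index of a *single* sampled component. Arjevani [9] proved an $\Omega(K^2)$ lower bound in that setting. Arjevani, Daniely, Jegelka and Lin [10] recovered the exact gradient from $O(K^2\log K)$ samples by rounding empirical frequencies.

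Applied to cohorts, their estimator gives $\tilde O(K^{2M}\kappa)$ rounds. This treats the $\binom KM$ sums as unrelated, although only $K$ vectors generate them. We show that the cost $K^{2M}$ is nevertheless necessary, but that it need not be paid at every step.

**Federated Learning.** SCAFFOLD [5] and FedVARP [6] counter the variance of client sampling by keeping a vector for each client. Wang et al. [8] analyze FedAvg without bounded gradient dissimilarity, using a different measure of heterogeneity. Zaccone et al. [7] show that classical momentum does not remove heterogeneity under cyclic participation. Our lower bounds cover every server rule under uniform sampling.

**Techniques.** Recovering a multiset from *all* its $M$-element sums is Moser's problem [16, 17], and Section 4 uses results on it. Lemma 3.1 is inspired by noise shaping in sigma-delta quantization [18]. Theorem 3.5 follows the chain method for non-convex lower bounds [12]; see [13] for noise that grows with distance. Our algorithm borrows recursive gradient estimation [11], Hessian-vector products at random points of a step [14], and normalized steps [15].

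## 3 Lower Bounds for Model Averaging

### 3.1 Problem Description

Let $f=\frac1K\sum_{k=1}^Kf_k$ on $\mathbb R^d$, and let $w_0=0$. In round $t$, a cohort $S_t$ is drawn uniformly and independently from the $B=\binom KM$ sets of $M$ clients. Each $k\in S_t$ takes $H_t$ gradient steps of size $\gamma_t$ from $w_t$ and reaches $w_{t+1}^k$. The server receives only
$$g_t=\frac1K\sum_{k\in S_t}(w_t-w_{t+1}^k).$$

A **server rule** chooses $(w_t,\gamma_t,H_t)$ as any function of a random seed and $g_0,\dots,g_{t-1}$, and outputs $w_T$. Its memory and computation are unlimited. FedAvg and FedMom, with any parameter schedules, are server rules.

**Assumption 1 (Exact Local Gradients).** Clients compute $\nabla f_k$ exactly.

**Assumption 2 (Lipschitz Gradients and Bounded Gap).** Each $\nabla f_k$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

These instances satisfy the assumptions of [1] for every noise bound $\sigma\ge0$.

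Let $R(\epsilon)$ be the least $T$ such that, in every dimension, some rule achieves $\|\nabla f(w_T)\|\le\epsilon$ with probability at least $2/3$ on every instance. Define $R_1(\epsilon)\ge R(\epsilon)$ in the same way for rules with $H_t=1$.

Throughout, $\kappa=L\Delta/\epsilon^2\ge1$. We fix $M\ge2$ and $\delta\in(0,1)$, and take $K$ sufficiently large in terms of them. Implied constants depend only on $M$ and $\delta$.

### 3.2 Cohort Sums Can Hide the Mean

We identify a finitely supported function $A$ on $\mathbb Z^q$ with the Laurent polynomial $A(z)=\sum_yA_yz^y$. For an integer $j$, write $z^j=(z_1^j,\dots,z_q^j)$.

If $A$ is a multiset, let $e_M[A]$ be the function that counts its $M$-element sums. By Newton's identities,
$$e_M[A](z)=\Pi\big(A(z),A(z^2),\dots,A(z^M)\big)\tag{2}$$
for a fixed polynomial $\Pi$ of total degree $M$.

**Difficulty of the Analysis:** Moving one client changes $\binom{K-1}{M-1}$ cohort sums. To hide a change for almost $B^2$ rounds, nearly all these effects must cancel, and the rest must fall on very frequent sums. Yet the mean must still move. The first lemma supplies the cancellation.

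**Lemma 3.1.** *Let $m\ge2$ and $r\ge1$ be integers, and let $p\ge m$ be prime. There is $D\in\mathbb Z[z]$ of degree less than $mp^r$ with*
$$D(1)=0,\qquad D'(1)=1,\qquad \|D\|_1\le2+2^mrmp,$$
*where $\|D\|_1$ is the sum of the absolute coefficients. If $|z|=1$ and $|z^{p^i}-1|\le c$ for $0\le i<r$, then*
$$|D(z)|\le2p^{-r}+rmp\,c^m.$$

*Proof.* The additive group $\mathcal G=\mathbb Z[u]+(u-1)^m\mathbb R[u]$ is preserved by the substitution $u\mapsto u^p$. With $\{\cdot\}$ denoting the fractional part, define for $0\le i\le r$
$$\psi_i(u)=\sum_{j=1}^{m-1}\left\{p^{-r}\binom{p^{r-i}}j\right\}(u-1)^j.$$
Then $\psi_i(u)\equiv p^{-r}(u^{p^{r-i}}-1)$ modulo $\mathcal G$. Hence $\psi_{i+1}(u^p)-\psi_i(u)\in\mathcal G$.

Divide this difference by $(u-1)^m$. The remainder has integer coefficients. Splitting the coefficients of the quotient into integer and fractional parts gives
$$\psi_{i+1}(u^p)-\psi_i(u)=D_i(u)+(u-1)^m\eta_i(u).$$
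Here $D_i\in\mathbb Z[u]$, the coefficients of $\eta_i$ lie in $[0,1)$, and both have degree less than $mp$.

We have $\psi_r(u)=p^{-r}(u-1)$. Also $\psi_0=0$, since $p^r$ divides $\binom{p^r}j$ for $1\le j<p$. Set $D(z)=\sum_{i<r}D_i(z^{p^i})$. Telescoping yields
$$D(z)=p^{-r}(z^{p^r}-1)-\sum_{i<r}(z^{p^i}-1)^m\eta_i(z^{p^i}).$$
The degree bound follows from the definition of $D$, and the other claims follow from this identity. ∎

**Lemma 3.2.** *There are integers $q=q(M,\delta)$ and $Q\le K^\delta$, with $Q^q\ge K^{2M}$, such that the following holds. For every $\theta\in\Theta=\{0,\dots,Q-1\}^q$ there are vectors $x_1(\theta),\dots,x_K(\theta)\in\mathbb R^q$ with mean $\theta$ and norms at most $K^{M+\delta}$. The law $P_\theta$ of their sum over a uniform cohort satisfies*
$$\chi^2(P_\theta\,\|\,P_0)\le K^{\delta-2M}.$$

*Proof.* Fix $0<a<\delta/(6M)$ with $1/a$ an integer, and define the constants
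$$q=2M/a,\qquad r=1+(M-1)/a,\qquad m=2Mqr/a,\qquad J=M!.$$
Let $Q=\lceil K^a\rceil$ and $\ell=\lceil K^{a/(qr)}\rceil$, and choose a prime $p\in[Q,2Q]$. Then
$$K^{M-1}\le p^r=O(K^{M-1+a}),\qquad \ell^{-m/2}\le K^{-M},\qquad \ell^{qr}=O(K^a).$$
Take $D$ from Lemma 3.1. We first build populations in $\mathbb Z^q$.

*Movable clients.* For $1\le c\le q$, split $D(z_c^J)=D_c^+-D_c^-$ into positive and negative parts. These have equal mass. Let $X$ be the union of all their supports, so that $|X|=O(K^a)$. The multiset
$$V_\theta=\sum_c\big(\theta_cD_c^++(Q-\theta_c)D_c^-\big)$$
has size $K_1=O(K^{2a})$, independent of $\theta$.

*Fixed clients.* For $\alpha\in\mathbb Z^{qr}$, let $\phi(\alpha)\in\mathbb Z^q$ have coordinates $\sum_{0\le i<r}\alpha_{c,i}p^i$. Put $b=m\ell$ and
$$X_\pm=X+\{\phi(\alpha):\|\alpha\|_\infty\le(2M\pm1)b\}.$$
Let $\mu$ be the law of $\xi+\phi(\alpha+\beta)$, where the following are all independent:

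- $\xi$ is uniform on $X$;
- each coordinate of $\alpha$ is uniform on $\{-2Mb,\dots,2Mb\}$;
- each coordinate of $\beta$ is a sum of $m$ independent uniform elements of $\{0,\dots,\ell-1\}$.

Set $n=|X|((4M+2)b+1)^{qr}=O(K^{2a})$. The law $\mu$ is supported on $X_+$, and $|X_+|\le n$. Conditioning on $\beta$ shows that $\mu\ge1/n$ on $X_-$.

Round each entry of $(K-K_1)\mu$ up or down, preserving the total, to obtain a multiset $A$. The population is $A_\theta=A+V_\theta$. Let $E=e_M[A_\theta]-e_M[A_0]$.

*The counts barely change.* We claim that $|E(z)|=O(K^{2aM})$ whenever all $|z_c|=1$.

Suppose first that, for some $1\le j\le M$, we have $|z_c^{jp^i}-1|\le2\ell^{-1/2}$ for all $c,i$. Since $j$ divides $J$, every $1\le j'\le M$ satisfies $|z_c^{j'Jp^i}-1|\le2MJ\ell^{-1/2}$. Lemma 3.1 gives
$$|A_\theta(z^{j'})-A_0(z^{j'})|=\Big|\sum_c\theta_cD(z_c^{j'J})\Big|=O(K^{a+1-M}).$$
The arguments of $\Pi$ in (2) have modulus at most $K$, where its partial derivatives are $O(K^{M-1})$. Thus $|E(z)|=O(K^a)$.

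Otherwise, for every $1\le j\le M$, some $\zeta=z_c^{jp^i}$ has $|\zeta-1|>2\ell^{-1/2}$. The corresponding coordinate of $\beta$ gives
$$|\mu(z^j)|\le\left|\frac{\zeta^\ell-1}{\ell(\zeta-1)}\right|^m\le K^{-M}.$$
Hence $|A_\theta(z^j)|\le1+n+K_1=O(K^{2a})$ for all $j$ and $\theta$, and (2) proves the claim.

Parseval's identity now gives $\sum_yE_y^2=O(K^{4aM})$.

*The changes fall on frequent sums.* If $E_y\ne0$, then $y$ is the sum of a cohort containing a movable client. So $y$ is a sum of one point of $X$ and $M-1$ points of $X_+$. Because
$$(M-1)(2M+1)\le M(2M-1),$$
it is also a sum of $M$ points of $X_-$. Each point of $X_-$ is held by at least $(K-K_1)/n-1\ge K/(2n)+M$ fixed clients. Therefore $y$ has probability at least $(2n)^{-M}$ under $A_0$, and
$$\chi^2\le(2n)^MB^{-2}\sum_yE_y^2=O(K^{6aM-2M}).$$

*Rescaling.* Since $D'(1)=1$, the means of $A_\theta$ and $A_0$ differ by $J\theta/K$. Apply the map $y\mapsto(K/J)(y-\bar y)$, where $\bar y$ is the mean of $A_0$. This preserves $\chi^2$ and makes the mean equal to $\theta$. The norms become $O(Kp^r\ell)=O(K^{M+2a})$. The choice of $a$ completes the proof. ∎

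Consider any event $\mathcal E$ determined by a randomized procedure that uses at most $N$ independent draws. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$|\Pr\nolimits_{P_\theta}(\mathcal E)-\Pr\nolimits_{P_0}(\mathcal E)|\le\sqrt{NK^{\delta-2M}}.\tag{3}$$

### 3.3 Complexity Analysis

**Theorem 3.3.** *Fix any server rule and any $T\le K^{2M-\delta}$. Each of the following holds on some instance that satisfies Assumptions 1 and 2 and has losses $f_k(w)=\frac L2\|w-b_k\|^2$.*

1. *In dimension one, $|f'(w_T)|^2\ge|f'(w_0)|^2=2L\Delta$ with probability greater than $1/3$.*
2. *$\min_{t\le T}\|\nabla f(w_t)\|^2\ge K^{-\delta}L\Delta$ with probability at least $1/2$.*

*In particular, $R(\epsilon)>K^{2M-\delta}$.*

*Proof.* For such losses,
$$g_t=\frac{1-(1-\gamma_tL)^{H_t}}K\Big(Mw_t-\sum_{k\in S_t}b_k\Big).$$
Thus a round reveals at most one cohort sum. Apply Lemma 3.2 with $\delta/3$. For $T$ draws, the right side of (3) is at most $K^{-\delta/3}$.

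For part 1, take $\theta=0$ or $\theta=(1,0,\dots,0)$. Put $b_k=\sqrt{2\Delta/L}\,(2x_{k,1}(\theta)-1)$, using the first coordinate of $x_k(\theta)$. The two minimizers are $\mp\sqrt{2\Delta/L}$. The stated inequality holds on the first instance if $w_T\ge0$, and on the second if $w_T<0$. These two probabilities sum to at least $1-K^{-\delta/3}$.

For part 2, put $b_k=\lambda x_k(\theta)$ with $\lambda^2=2\Delta/(LqQ^2)$. The open balls of radius $\lambda/2$ around the minimizers $\lambda\theta$ are disjoint. Under $P_0$, some ball is therefore visited with probability at most $(T+1)/Q^q=o(1)$. By (3), it is also visited with probability $o(1)$ on its own instance. Outside that ball,
$$\|\nabla f\|^2\ge L\Delta/(2qQ^2)\ge K^{-\delta}L\Delta.\qquad∎$$

Taking $T=\lfloor K^{2M-\delta}\rfloor$ in part 2 shows that no change of server optimizer can restore (1).

**Corollary 3.4.** *Suppose that, for every $T$, some server rule guarantees (1) with a constant $C$ in place of $8K/M$. Then $C\ge K^{2M-o(1)}$.*

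On non-convex problems, the server can be forced to solve this testing problem many times in succession.

**Theorem 3.5.** *For all $\kappa\ge1$, we have $R_1(\epsilon)\ge K^{M-\delta}\kappa$.*

*Proof.* If $\kappa\le K^{M+\delta/2}$, use Theorem 3.3 with $\delta/2$. Otherwise, apply Lemma 3.2 with $\delta'=\delta/10$.

*The losses.* The variable $u$ has $n$ blocks $u_j\in\mathbb R^{q+d'}$, with $n$ and $d'$ chosen below. Block $j$ has a key $c_j=(\theta_j,a_j)$, where $\theta_j\in\Theta$ and $a_j$ is a standard basis vector of $\mathbb R^{d'}$. Client $k$ holds $c_{j,k}=(x_k(\theta_j),a_j)$. Then
$$\|c_j\|\le U:=qQ,\qquad \|c_{j,k}\|\le W:=2K^{M+\delta'}.$$

Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$\rho_j=\|u_j-c_j\|,\qquad s_j=\Big(\sum_{i<j}\rho_i^2\Big)^{1/2},$$
$$\Phi(\rho)=\int_0^\rho t\,\psi(4t)\,dt,\qquad V(v)=\tfrac12(\|v\|-U)_+^2,$$
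and the switches
$$\omega_j(u)=\psi(8s_j)\,\big(1-\psi(4\rho_j)\big)\,\psi\big(\|u_j\|/(2U)\big).$$
With $\Lambda=C_0U^2$ for a large absolute constant $C_0$, let
$$F_k(u)=\Lambda\sum_j\big(\Phi(\rho_j)+V(u_j)\big)+\sum_j\omega_j(u)\Big[\tfrac12\|u_j\|^2-\langle c_{j,k},u_j\rangle+\tfrac12U^2\Big].$$
In the average $F$, the bracket equals $\frac12\rho_j^2+\frac12(U^2-\|c_j\|^2)$. This is nonnegative, and it is at most $13U^2$ on the support of $\omega_j$.

Each $\omega_j$ vanishes with its derivatives outside $\{s_j<1/4<\rho_j\}$, and these sets are disjoint. Its first two derivatives are bounded by absolute constants. Hence, for an absolute constant $C_1$, each $\nabla F_k$ is Lipschitz with constant $L_0=C_1UW$. Also $F\ge0$ and $F(0)\le C_1nU^2$.

*The gradient is large.* We show that $\rho_n\ge1/2$ implies $\|\nabla F\|\ge1/8$. Let $j$ be the first index with $s_{j+1}\ge1/4$. Only switch $j$ can be active. By convexity, $V$ does not decrease in directions pointing away from a key.

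If $s_j\ge1/8$, differentiate along the unit vector $(u_i-c_i)_{i<j}/s_j$. The derivative is at least
$$\Lambda/8-104\|\psi'\|_\infty U^2\ge1.$$

If $s_j<1/8$, then $\rho_j>1/8$ and $\psi(8s_j)=1$. Differentiate along $(u_j-c_j)/\rho_j$ in block $j$. When $\|u_j\|\le2U$, the derivative is at least
$$\Lambda\rho_j\psi(4\rho_j)+(1-\psi(4\rho_j))\rho_j\ge1/8.$$
When $\|u_j\|>2U$, the derivative of $V$ is at least $V(u_j)/\rho_j\ge U/6$. Only the last factor of $\omega_j$ can contribute negatively. The total is at least $\Lambda U/6-7\|\psi'\|_\infty U\ge1$.

*Scaling.* Set
$$f_k(w)=16\epsilon\lambda F_k(w/\lambda),\qquad \lambda=\frac{16\epsilon L_0}L,\qquad n=\left\lfloor\frac{\kappa}{256C_1^2U^3W}\right\rfloor.$$
Assumption 2 holds, and $n\ge\kappa K^{-M-5\delta'}$. Say that a point *opens* block $j$ if $\rho_j<1/2$. A given point does so for at most one value of $c_j$. Every $\epsilon$-stationary point of $f$ opens block $n$.

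*Opening the blocks takes long.* Let $N=\lfloor K^{2M-2\delta'}\rfloor$, $T<nN/2$ and $d'=100n^2N$. Draw the keys independently and uniformly.

Define $F_k^{(j)}$ by deleting $\Phi(\rho_i)$ for $i\ge j$, deleting the switches $i>j$, and replacing the middle factor of $\omega_j$ by $1$. At a point that opens no block $i\ge j$, we have $\nabla F_k^{(j)}=\nabla F_k$. In $F_k^{(j)}$, at most one switch is active at any point, and the client's vector enters affinely. A response for these losses can therefore be simulated from $c_1,\dots,c_{j-1}$, $a_j$, and one draw from $P_{\theta_j}$.

Run the server against a simulator with phases $1,\dots,n$. In phase $j$, a point that opens block $j$ ends the phase and is passed to the next one. Any other point is answered using $F_k^{(j)}$. After time $T$, let the server keep repeating $w_T$.

Call the run *exceptional* if one of $w_0,\dots,w_T$ is answered in some phase while opening a later block. The simulation before phase $i$ does not involve $c_i$. So an exceptional run has probability at most $n(T+1)/d'\le0.01$. Otherwise, the simulation can be coupled to agree with the real run.

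Call a phase *short* if it ends with fewer than $N$ answers. Given the past and $a_j$, the vector $\theta_j$ is uniform when phase $j$ begins. If the draws came from $P_0$, the next $N$ points produced under the phase-$j$ answering rule would be independent of $\theta_j$. By (3), the phase is short with probability at most
$$N/Q^q+K^{-\delta'/2}\le1/10.$$

A successful run that is not exceptional ends all $n$ phases within $T$ answers. More than $n/2$ phases are then short, which has probability at most $1/5$ by Markov's inequality. Some choice of keys thus has success probability at most $0.21$. Finally, $nN/2\ge K^{M-\delta}\kappa$. ∎

## 4 New Server Algorithm

The algorithm occasionally recovers the exact gradient and tracks its changes in between. Tracking is cheap when the cohort sums satisfy many linear relations. We show that exact recovery is cheap when they satisfy few.

### 4.1 Algorithm Description

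With $H_t=1$, a round at $y$ yields a *sample* $G_S(y)=\frac1M\sum_{k\in S}\nabla f_k(y)$. Each $G_S$ is $L$-Lipschitz, and their average is $\nabla f$.

Let $\mathcal H\ge K!$ be the integer given by Lemma 4.1 below. A list of vectors is **free** if it satisfies no nontrivial integer linear relation with coefficients in $[-\mathcal H,\mathcal H]$. Let $\mathcal C$ be the finite set of ratios of integers in this interval. Put
$$N_0=\lceil K\ln(2KB)\rceil,\qquad \Gamma=|\mathcal C|^{N_0},\qquad \lambda=\lceil8(1+\ln B)\ln(16B^2)\rceil.$$
There are three subroutines.

**Test$(y)$** draws $N_0$ samples at $y$. It builds a list greedily, appending a sample whenever the list stays free, and returns the length.

**Exact$(y,\rho)$** recovers $\nabla f(y)$ as described in Lemma 4.2. It requires that $\rho=1$ or that some free list of at least $\rho$ cohort averages exists at $y$.

**Probe$(w,u,s)$**, for a unit vector $u$, picks $y$ uniformly on the segment $[w,w+su]$. Independently, it picks $h$ uniformly from $\{s(2B)^{-j}:1\le j\le B\Gamma^2\}$. It draws one sample $Y$ at $y+hu$. It then draws samples $Y_1,Y_2,\dots$ at $y$ until the set
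$$\mathcal A_t=\Big\{\sum_{l\le t}\alpha_lY_l:\alpha_l\in\mathcal C\Big\}$$
contains a point $Y'$ within distance $Lh$ of $Y$, and returns $Z=(Y-Y')/h$. If this has not happened by $t=N_0$, it returns $Z=0$.

> **Algorithm 1 [Server]**
>
> **Initialize:** $w=0$, $v=\text{Exact}(0,1)$, $i=1$, $s=\epsilon/(348L)$, $I=\lceil24\Delta/(s\epsilon)\rceil$.
>
> Repeat $I$ times:
> 1. Record $w$. Set $u=-v/\|v\|$, or any unit vector if $v=0$.
> 2. Run Test at $\lceil\lambda B/N_0\rceil$ independent uniform points of $[w,w+su]$.
> 3. Update $v$ by the first case that applies.
>    - If a test at some $y$ returned at least $B/i$, set $v=\text{Exact}(y,B/i)$ and $i=1$.
>    - If $i=B$, set $v=\text{Exact}(w,1)$ and $i=1$.
>    - Otherwise, add to $v$ the mean of $sZ$ over $\lambda i$ independent probes, and increase $i$ by one.
> 4. Set $w=w+su$.
>
> **Output:** a uniformly chosen recorded point.

### 4.2 Convergence Analysis

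We use two published results.

- **Gordon, Fraenkel and Straus [17].** Fix $M\ge3$. For all but finitely many $N$, an $N$-element multiset in a torsion-free abelian group is determined by the multiset of its $M$-element sums.
- **Pinelis [19, Theorem 3.5].** Let a Euclidean martingale start at zero and have increments bounded in norm by constants $c_j$. Its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2\sum_jc_j^2))$.

**Lemma 4.1.** *There are $\mathcal H=\mathcal H(K,M)\ge K!$ and $\nu=O(\log K)$ with the following property. Let $A,A'$ be multisets of $K$ vectors, and suppose that $A$ has a free list of $\rho$ cohort sums. If $E=e_M[A]-e_M[A']$ is nonzero, then $|\operatorname{supp}E|\ge\rho-\nu$.*

*Proof.* *Uniqueness in high dimension.* We first find $\nu_0=O(\log K)$, with $\nu_0\ge M$, such that the following holds in rational vector spaces:

(∗) A multiset of at most $K$ points with affine dimension at least $\nu_0$ is determined by its size and its $M$-element sums.

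For $M\ge3$, this follows from [17]. For $M=2$, we apply the classical generating-function argument [20] to each face of a polytope. Let distinct multisets $A_1,A_2$ of equal size have the same pair sums. Their points generate a lattice, so we may use Laurent polynomials. For $D=A_1-A_2$ and $\Sigma=A_1+A_2$, identity (2) gives
$$D(z)\Sigma(z)=D(z^2).$$
Let $F$ be a face of the convex hull of $\operatorname{supp}\Sigma$. Keep only the terms that maximize a functional exposing $F$. This gives $D_F(z)\Sigma_F(z)=D_F(z^2)$ with $D_F\ne0$.

Substitute $z=e^t$ and compare the lowest-order Taylor terms. It follows that $\Sigma_F(1)$ is a power of two. This number strictly increases along a full chain of faces, so the dimension is at most $\log_2(2K)$. This proves (∗).

*Passing to a rational space.* Let the $2K$ basis vectors of $\mathbb Q^{2K}$ stand for the elements of $A$ and $A'$. Take the quotient by all equalities between cohort sums that hold for the actual vectors, within or across the two multisets. This is the universal model of additive combinatorics [21]. Two sums agree in the quotient exactly when they agreed originally, so $|\operatorname{supp}E|$ is unchanged.

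For given $K$ and $M$, there are finitely many such quotients. We can thus choose $\mathcal H$ so that every linearly dependent list of sums in any of them has a nontrivial integer relation bounded by $\mathcal H$. Such a relation also holds for the original sums. We may therefore assume that $A$ and $A'$ lie in a rational space and that $A$ has rank at least $\rho$.

*Counting the differences.* Put $\nu=\nu_0+2$, and suppose that $|\operatorname{supp}E|<\rho-\nu$. Let $\pi$ be the quotient map by the span of $\operatorname{supp}E$. Then $\pi A$ has affine dimension greater than $\nu_0$. Since $E$ has total mass zero, $\pi A$ and $\pi A'$ have the same cohort sums. By (∗), $\pi A=\pi A'$.

Their convex hull $P$ contains $0$, because $0$ is a cohort sum. Within its linear span, $P$ is therefore given by facet inequalities $a(y)\le b$ with $b\ge0$. At least one facet has $b>0$.

Fix any facet with $b>0$, and call $a(\pi y)$ the *level* of $y$. The function $E$ is supported at level $0$. So the elements of $A$ and of $A'$ at level $b$ have the same $M$-element sums. By (∗), they form the same multiset $A_b$.

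Let $D=A-A'$. Let $\tau<b$ be the highest level in its support, and let $D_\tau$ be its part at that level. Cohorts that use only common elements cancel in $E$. Hence the part of $E$ at level $\tau+(M-1)b$ is the product $D_\tau\,e_{M-1}[A_b]$. This product is nonzero, since Laurent polynomials form an integral domain. Thus $\tau=-(M-1)b<0$.

Now take any $y\in\operatorname{supp}D$. We have $a(\pi y)<0$ for every facet with $b>0$, and $a(\pi y)\le0$ for every other facet. So $\pi y\ne0$, and the whole ray through $\pi y$ lies in $P$. This contradicts the boundedness of $P$. ∎

The next lemma accelerates the rounding estimator of [10].

**Lemma 4.2.** *Let $1\le\rho\le B$. Under its stated requirement, Exact$(y,\rho)$ can return $\nabla f(y)$ with probability at least $1-1/(8B^2)$, using $O(B^2\rho^{-1}\log^2K)$ samples.*

*Proof.* Let $j=\max\{1,\lfloor(\rho-\nu)/2\rfloor\}=\Omega(\rho/\log K)$. Draw $\lceil CB^2j^{-1}\ln B\rceil$ samples, for a large constant $C$. Multiply each empirical frequency by $B$ and round to the nearest integer.

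At most $j-1$ values have probability greater than $1/j$. By Bernstein's inequality and a union bound, with the stated probability all other frequencies have error less than $1/(2B)$. Their rounded counts are then exact.

Choose any $K$ vectors whose counts of cohort averages agree with the rounded counts at all but $j-1$ values. Return their mean, or zero if no choice exists. On the event above, the true client gradients are a valid choice. The true and chosen counts then differ at no more than $2j-2$ values. This number is zero or less than $\rho-\nu$. By Lemma 4.1 the counts agree everywhere, so the means agree. ∎

**Lemma 4.3.** *A probe satisfies $\|Z\|\le L$ and*
$$\big\|s\,\mathbb EZ-\big(\nabla f(w+su)-\nabla f(w)\big)\big\|\le4Ls/B.$$
*Its expected cost is at most $1+\mathbb E\,\mathrm{Test}(y)$ samples, where $y$ is uniform on the segment.*

*Proof.* The norm bound is immediate. Imagine all $N_0$ samples at $y$ drawn in advance, and let $S$ be the cohort behind $Y$.

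Since $M<K$, some cohort indicator vectors form a basis of $\mathbb Q^K$. After a random permutation of coordinates they still form a basis, and each is uniformly distributed. So a uniform indicator vector escapes any subspace of codimension $c$ with probability at least $c/K$.

The expected codimension after $N_0$ samples is therefore at most $K(1-1/K)^{N_0}\le1/(2B)$. If the codimension is zero, Cramer's rule and $\mathcal H\ge K!$ give $G_S(y)\in\mathcal A_{N_0}$.

The set $\mathcal A_{N_0}$ has at most $\Gamma$ points and is independent of $h$. The intervals $(Lh/B,2Lh]$ for the $B\Gamma^2$ choices of $h$ are disjoint. With probability at least $1-1/(2B)$, the chosen interval contains no distance between two points of this set.

When both events hold, the probe finds some $Y'$. Its distance from $G_S(y)$ is at most $2Lh$, and hence at most $Lh/B$. Writing $Z^*=(G_S(y+hu)-G_S(y))/h$, we obtain $\mathbb E\|Z-Z^*\|\le3L/B$. Moreover,
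$$s\,\mathbb E[Z^*\mid h]=\frac1h\int_0^h\big(\nabla f(w+(s+\tau)u)-\nabla f(w+\tau u)\big)\,d\tau.$$
This is within $Lh\le Ls/B$ of the desired difference, which proves the bias bound.

Sample $t+1$ is drawn only if $G_S(y)\notin\mathcal A_t$. In that case, $G_S(y)$ could be appended to the greedy free list built from $Y_1,\dots,Y_t$. Given $y$ and those samples, $G_S(y)$ has the same law as $Y_{t+1}$. Summing over $t$ gives the cost bound. ∎

**Theorem 4.4.** *For all $\kappa\ge1$, we have $R_1(\epsilon)=O\big((B^2+B\kappa)\log^2K\big)$.*

*Proof.* An *epoch* consists of the iterations after one call to Exact, up to and including the next call. It has at most $B$ iterations.

*Cost.* The first call costs $O(B^2\log^2K)$ rounds. A call that ends an epoch of $i$ iterations costs $O(Bi\log^2K)$. The tests cost at most $\lambda B+N_0$ per iteration.

Fix an iteration and condition on the past. Let $\alpha$ be the probability that one test returns at least $B/i$, and let $m=\lceil\lambda B/N_0\rceil$. By Lemma 4.3 and $\alpha(1-\alpha)^m\le1/m$, the expected cost of the probes is at most
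$$(1-\alpha)^m\,\lambda i\,\big(1+B/i+N_0\alpha\big)\le2\lambda B+N_0^2.$$
Since $M\ge2$, this is $O(B\log^2K)$. There are $I=O(\kappa)$ iterations, so the expected total cost has the claimed order.

*Accuracy.* Write $e=v-\nabla f(w)$. Condition on the history just before the call that starts an epoch. This history determines the epoch's first point $\bar w$.

If the call is correct, the initial error is at most $Ls$. The biases in Lemma 4.3 add at most $4Ls$ over the epoch. The centered probe terms form a martingale whose squared increment bounds sum to at most
$$\sum_{i\le B}\lambda i\left(\frac{2Ls}{\lambda i}\right)^2\le\frac{4L^2s^2(1+\ln B)}\lambda.$$
By Pinelis's inequality, its norm reaches $Ls$ with probability at most $1/(8B^2)$. So $\|e\|\le6Ls$ throughout the epoch, except with probability $1/(4B^2)$.

On the exceptional event, the gradient norms in the epoch sum to at most $B(\|\nabla f(\bar w)\|+LBs)$. This contributes at most $\frac14\|\nabla f(\bar w)\|+Ls$ in expectation. Let $\Sigma=\mathbb E\sum\|\nabla f(w)\|$, where sums run over the recorded points. Then
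$$\mathbb E\sum\min\{\|e\|,\|\nabla f(w)\|\}\le7LsI+\Sigma/4.$$

*Descent.* Smoothness and the choice of $u$ give
$$f(w+su)\le f(w)-s\|\nabla f(w)\|+2s\min\{\|e\|,\|\nabla f(w)\|\}+Ls^2/2.$$
Summing and taking expectations, we get
$$\frac\Sigma I\le\frac{2\Delta}{sI}+29Ls\le\frac\epsilon6.$$
The output therefore fails with probability at most $1/6$. Stopping after six times the bound on the expected cost adds at most $1/6$ to the failure probability. ∎

Theorems 3.3, 3.5 and 4.4 together give the main result.

**Corollary 4.5.** *Fix $M\ge2$. As $K\to\infty$, uniformly over $\kappa\ge1$,*
$$R_1(\epsilon)=K^{\pm o(1)}\big(K^{2M}+K^M\kappa\big).$$
*With arbitrary local steps, $R(\epsilon)=K^{2M\pm o(1)}$ whenever $1\le\kappa\le K^M$.*

## 5 Conclusions

We have determined how far the gradient view of model averaging can go without assumptions on the client data. A guarantee free of heterogeneity exists, but its optimal cost is $K^{2M}+K^M\kappa$ rounds, up to factors $K^{o(1)}$. For $M=2$, the cohort size used in [1], this is $K^4+K^2\kappa$. Larger cohorts make the worst case harder.

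The cost arises from hiding both the identities and the individual updates. If $S_t$ is known, $N_0=O(K\log K)$ samples at one point determine all client gradients by linear algebra, with high probability. If anonymous individual gradients are visible, the estimator of [10] needs only $O(K^2\log K)$ samples.

The results have three limits. They are asymptotic in $K$ for fixed $M$. Algorithm 1 uses exact gradients, exact arithmetic and unlimited computation, so it establishes tightness but is not a practical method. Finally, the lower bound $K^{M-o(1)}\kappa$ is proved for one local step, and we do not know whether several local steps can reduce that term.

## References

1. Z. Huo, Q. Yang, B. Gu, L. Carin, H. Huang. Faster on-device training using new federated momentum algorithm. arXiv:2002.02090, 2020.
2. H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
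3. S. Reddi et al. Adaptive federated optimization. ICLR, 2021.
4. K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
5. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
6. D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.
7. R. Zaccone, S. P. Karimireddy, C. Masone. On the limits of momentum in decentralized and federated optimization. arXiv:2511.20168, 2025.
8. Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.
9. Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. NeurIPS, 2017.
10. Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
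11. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
12. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199, 2023.
13. A. Fazla, E. C. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.
14. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.
15. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
16. J. L. Selfridge, E. G. Straus. On the determination of numbers by their sums of a fixed order. *Pacific Journal of Mathematics* 8, 1958.
17. B. Gordon, A. S. Fraenkel, E. G. Straus. On the determination of sets by the sets of sums of a certain order. *Pacific Journal of Mathematics* 12, 1962.
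18. I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics* 158, 2003.
19. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
20. J. Lambek, L. Moser. On some two way classifications of integers. *Canadian Mathematical Bulletin* 2, 1959.
21. T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
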